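# Approximation thresholds for single source unsplittable flows with few commodities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Skutella proved that the congestion of a single source unsplittable flow in a directed graph is NP-hard to approximate below the golden ratio, even for two commodities. We ask what replaces the golden ratio for a fixed number $k$ of commodities. Let $\varphi_k$ be the $k$-bonacci constant, the positive root of $x^k=x^{k-1}+\dots+x+1$. On directed graphs without costs, we show that $\varphi_k$ is the exact approximation threshold for every fixed $k\ge2$ when the demands lie within a factor of two. For $k\le4$ the same holds with arbitrary demands. In both cases we also determine the threshold of each individual demand vector.

For arbitrary demands and any fixed $k$, the lower bound $\varphi_k$ persists, and we improve the performance guarantee 5 of Dinitz, Garg, and Goemans to 4. Our main algorithm is a dynamic program over chains of small cuts. Finally, a hard cost constraint raises the threshold for two commodities from the golden ratio to 2.

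**Key words.** approximation algorithm – congestion – disjoint paths – hardness of approximation – unsplittable flow

## 1. Introduction

*Problem definition, notation, and basics.* Let $G=(V,E)$ be a directed graph with $m$ edges, capacities $u_e>0$, and a source $s$. Commodity $i\in\{1,\dots,k\}$ has a sink $t_i\ne s$ and a demand $d_i$. We number the commodities so that $d_1\ge\dots\ge d_k>0$, and put $d_{k+1}:=0$. All data are rational.

An *unsplittable flow* chooses one $s$-$t_i$-path $P_i$ for each commodity. The *load* of an edge $e$ is $\sum_{i:\,e\in P_i}d_i$. The *congestion* is the least $\alpha\ge1$ such that each edge $e$ has load at most $\alpha u_e$, and a flow of congestion 1 is *feasible*. We want to minimize congestion. There are no costs unless we say so.

The number $k$ is constant throughout. We call $\rho$ the *threshold* of a family of instances if the family has a polynomial-time $\rho$-approximation algorithm and every smaller constant guarantee is NP-hard to achieve. For $X\subseteq V$, the edges leaving and entering $X$ form the sets $\delta^+(X)$ and $\delta^-(X)$, and $\delta(X)$ is their union.

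The optimal congestion is 1 or one of the at most $2^km$ numbers $\sum_{i\in I}d_i/u_e$. We can try each candidate and scale the capacities by it. To obtain a $\rho$-approximation, it therefore suffices to *find a flow of congestion at most $\rho$ whenever a feasible unsplittable flow exists*.

*Known results.* The problem is due to Kleinberg [7]. For arbitrary demands, Kolliopoulos and Stein [8] obtain performance guarantee $3+2\sqrt2$, and Dinitz, Garg, and Goemans [2] obtain 5. The latter authors achieve 2 if no demand exceeds any capacity. Skutella [13] achieves $3+2\sqrt2$ and 3, respectively, in these two settings without exceeding a given budget. All of these algorithms round splittable flows; see Kumar and Swamy [9] for recent work on such rounding.

Without costs, the best published lower bound that we know of is Skutella's $(1+\sqrt5)/2$. On directed graphs it holds for two commodities [13, Theorem 9 and Corollary 8]. With a budget and an unbounded number of commodities, Erlebach and Hall [3] rule out every guarantee below 2.

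For two commodities with demands 1 and $\theta<1$, Skutella's bound is easily seen to be tight. Routing them independently loses a factor $1+\theta$, and treating them as equal loses a factor $1/\theta$. The smaller of these factors is at most the golden ratio. We have not found any study of how the threshold continues for $k=3,4,\dots$.

*Contribution of this paper.* For $k\ge2$, let $\varphi_k$ be the positive solution of $\sum_{h=1}^k x^{-h}=1$. Then
$$\varphi_2\approx1.618,\qquad \varphi_3\approx1.839,\qquad \varphi_4\approx1.928,\qquad \varphi_k=2-\varphi_k^{-k}.$$
For a demand vector $d$, define
$$L(d):=\max_{1\le i\le k}\ \min_{i\le j\le k}\ \frac{d_i+d_{j+1}}{d_j}\,.$$

**Theorem 1.** *Fix $k\ge2$ and consider directed graphs.*

*a) For every demand vector $d$ with $L(d)>1$, it is NP-hard to approximate congestion within a factor less than $L(d)$.*

*b) There is an $L(d)$-approximation algorithm if $d_1\le2d_k$, or if the demands take at most two values, or if $k\le4$.*

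*c) For arbitrary demands, there is an algorithm with performance guarantee $\min\{4,\,1/(2-L(d))\}$.*

*d) The instances with $k$ commodities and $d_1\le2d_k$ have threshold $\varphi_k$. For $k\le4$, so does the family of all instances with $k$ commodities.*

| | instances | lower bound | upper bound |
|---|---|---|---|
| [13], [2] | any $k\ge2$, arbitrary demands | $\varphi_2$ | 5 |
| this paper | $k=3$, arbitrary demands | $\varphi_3$ | $\varphi_3$ |
| this paper | $k=4$, arbitrary demands | $\varphi_4$ | $\varphi_4$ |
| this paper | fixed $k$, $d_1\le2d_k$ | $\varphi_k$ | $\varphi_k$ |
| this paper | fixed $k$, arbitrary demands | $\varphi_k$ | 4 |

**Table 1.** Approximability of congestion on directed graphs without costs.

We do not determine the threshold for $k\ge5$ with arbitrary demands. With a budget, we show that two commodities already rule out every guarantee below 2. Thus costs make each of the families in part d) strictly harder to approximate, unless P=NP.

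Part b) cannot be proved by comparison with a splittable flow, as an example in the style of [2] shows. Take $N\ge2$ paths $s,v_h,t$ with unit capacities. Place a demand 1 at $t$, and $N-1$ demands $1/N$ at each $v_h$. A feasible splittable flow exists, but the optimal congestion is $2-1/N$, whereas $L(d)=1+1/N$.

Our algorithm instead groups the commodities into classes and lets the class of smallest demands use every edge once free of charge. That class can then be rerouted so that every edge it uses more than once lies in a chain of cuts of bounded size. Between consecutive cuts it no longer interacts with the other classes.

Several ingredients come from earlier work. Grouping demands geometrically is standard [2,8]. Reading cuts off the strong components of a residual graph goes back to Picard and Queyranne [12], and Marx, O'Sullivan, and Razgon [11] use chains of small separators. Dynamic programming over vertex sets that paths enter only a few times appears in Johnson, Robertson, Seymour, and Thomas [6]. Our reductions start from the two disjoint paths problem [4]. The idea of connecting copies of that problem with graded capacities is due to Azar and Regev [1], who use it for a maximization objective; see also Shepherd and Vetta [14].

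*Organization of the paper.* Section 2 contains the dynamic program, and Section 3 derives performance guarantees from it. Section 4 completes the case $k\le4$. The lower bounds are proved in Section 5.

## 2. The basic algorithm

The recursion needs a more general problem. A *$q$-flow instance* consists of a directed graph with capacities, weights $w_1\ge\dots\ge w_q>0$, and balances $\gamma_1,\dots,\gamma_q:V\to\mathbb Z$. Its *volume* is $\sum_{c,v}|\gamma_c(v)|$. A *solution* is a tuple $x=(x_1,\dots,x_q)$ of functions $E\to\mathbb N_0$ such that the inflow of $x_c$ at each vertex $v$ exceeds its outflow by exactly $\gamma_c(v)$. We write $|x(e)|:=\sum_c x_c(e)$.

The vector $x(e)$ is *feasible* if $\sum_c w_cx_c(e)\le u_e$. It is *admissible* if $x_c(e)=0$ whenever $w_c>u_e$ and, for some $p\in\{0,\dots,q\}$,
$$\sum_{c\le p}w_cx_c(e)\le u_e\qquad\text{and}\qquad x_c(e)\le1\ \text{ for all }c>p.\tag{1}$$
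A solution is feasible or admissible if it is so on every edge.

**Theorem 2.** *For fixed $q$ and $K$, there is a polynomial-time algorithm that, given a $q$-flow instance of volume at most $K$, returns an admissible solution or fails. It does not fail if a feasible solution exists.*

Edges with $u_e<w_q$ carry no flow and can be deleted. Let $S:=\{v:\gamma_q(v)<0\}$. Let $\mathcal Y$ consist of $V$ and of all sets $Y\subseteq V$ such that $|\delta^+(Y)|\le K$ and every vertex of $Y$ is reachable in $G[Y]$ from $S\cap Y$. A set of the latter kind is precisely the set of vertices reachable from $S\cap Y$ in $G-\delta^+(Y)$. Hence $\mathcal Y$ has at most $1+2^K(m+1)^K$ members and can be listed in polynomial time. It contains $\emptyset$. Put $M:=2K^2+K$.

**Lemma 1.** *Suppose that the volume is at most $K$, that $u_e\ge w_q$ for all $e$, and that a feasible solution exists. Then there are an admissible solution $x$ and a chain $\emptyset=Y_0\subsetneq\dots\subsetneq Y_r=V$ in $\mathcal Y$ such that*

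*a) $(x_1,\dots,x_{q-1})$ is feasible;*

*b) $x_q(e)\le1$ if both ends of $e$ lie in the same layer $Y_i\setminus Y_{i-1}$;*

*c) $\sum_{e\in\delta(Y_i)}|x(e)|\le M$ for every $i$.*

*Proof.* Take a feasible solution $x^*$ and cancel flow on cycles, so that each $x_c^*$ is acyclic. Consider the non-negative integral flows $y$ with balances $\gamma_q$ and $y(e)\le\max\{1,x_q^*(e)\}$ for all $e$. Choose one that minimizes the *excess* $\sum_e\max\{0,y(e)-1\}$ and, subject to this, $\sum_e y(e)$. Then $y$ is acyclic.

Set $x:=(x_1^*,\dots,x_{q-1}^*,y)$. Condition (1) holds with $p=q$ where $y(e)\ge2$, and with $p=q-1$ elsewhere. So $x$ is admissible and satisfies a). Since all its flows are acyclic, $|x(e)|\le K$ for every $e$.

Obtain a graph $G_y$ from $G$ by reversing the edges with $y(e)>0$. An edge with $y(e)\ge2$ lies on no directed cycle of $G_y$. Otherwise we could raise $y$ from 0 to 1 on the unreversed edges of the cycle and lower it by 1 on the reversed ones. This would preserve the balances and upper bounds and reduce the excess.

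Order the strong components of $G_y$ so that no edge of $G_y$ leads from an earlier component to a later one. Let $X_i$ be the union of the first $i$ components. In $G$, every edge leaving $X_i$ then has $y(e)\ge1$, and every edge entering $X_i$ has $y(e)=0$. Therefore
$$|\delta^+(X_i)|\ \le\sum_{e\in\delta^+(X_i)}y(e)\ =\ -\sum_{v\in X_i}\gamma_q(v)\ \le\ K.$$
An edge with $y(e)\ge2$ joins two different components and enters no $X_i$, so it leaves some $X_i$.

Let $Y_i$ be the set of vertices reachable in $G[X_i]$ from $S\cap X_i$. These sets are nested, and $\delta^+(Y_i)\subseteq\delta^+(X_i)$, so they belong to $\mathcal Y$. Conversely, let $e\in\delta^+(X_i)$. Walk backwards from $e$ along edges with positive $y$-value. Since $y$ is acyclic, the walk ends in $S$. Since no flow of $y$ enters $X_i$, it stays in $X_i$. Thus the tail of $e$ lies in $Y_i$, and $\delta^+(Y_i)=\delta^+(X_i)$.

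Add $\emptyset$ and $V$ to the chain, remove repetitions, and renumber. Every edge with $y(e)\ge2$ leaves a member of the chain, which proves b). The total flow of $x$ leaving $Y_i$ is at most $K^2$. By the balance conditions, the total flow entering $Y_i$ is at most $K^2+K$. This proves c). □

A *state* is a pair $(Y,z)$, where $Y\in\mathcal Y$ and $z$ assigns an admissible vector to every edge of $\delta(Y)$, with $\sum_e|z(e)|\le M$. There are at most $|\mathcal Y|(qm+1)^M$ states. The sets $\emptyset$ and $V$ have one state each.

A pair of states $(Y,z),(Y',z')$ is *compatible* if $Y\subsetneq Y'$ and $z,z'$ agree on $\delta(Y)\cap\delta(Y')$. For $W:=Y'\setminus Y$, such a pair prescribes a vector on every edge of $\delta(W)$. It defines *residual balances* on $W$: obtain $\gamma_c'(v)$ from $\gamma_c(v)$ by subtracting the prescribed inflow of flow $c$ at $v$ and adding the prescribed outflow. Their volume is at most $K+2M$.

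**Algorithm 1:**

**Input:** A $q$-flow instance of volume at most $K$.
**Output:** An admissible solution, or failure.

```
if q = 1 then
    return an integral flow with balances γ_1 and capacities ⌊u_e/w_1⌋,
    or fail if there is none;
delete all edges with u_e < w_q;
for each compatible pair (Y,z), (Y',z') do
    W := Y' \ Y; compute the residual balances γ'_1, ..., γ'_q;
    look for a 0/1-valued flow in G[W] with balances γ'_q;
    call Algorithm 1 on G[W] with γ'_1, ..., γ'_{q-1} and bound K + 2M;
    if both succeed, store their flows and link (Y,z) to (Y',z');
find a sequence of links from the state of ∅ to the state of V, or fail;
return the vectors given by the states and links of this sequence;
```

*Proof of Theorem 2.* We use induction on $q$. The case $q=1$ is an ordinary flow problem, so let $q\ge2$.

Suppose that the algorithm finds a sequence of links. Its sets divide $V$ into layers. An edge between different layers belongs to $\delta(Y)$ for a consecutive run of these sets. By compatibility it receives a single vector, which is admissible.

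An edge inside a layer receives its first $q-1$ entries from the recursive call, and a last entry 0 or 1. Since $u_e\ge w_q$, this vector is admissible with the same $p$ as in the recursive call. The definition of the residual balances gives the required balance at every vertex. So the output is an admissible solution.

Now suppose that a feasible solution exists, and take $x$ and the chain from Lemma 1. By c), restricting $x$ to the sets $\delta(Y_i)$ gives states, and consecutive ones are compatible. The restriction of $x$ to a layer has the residual balances. The 0/1-valued flow exists by b), and the recursive call succeeds by a) and induction. Hence the algorithm does not fail.

Finally, the recursion has depth $q$, all volumes are bounded in terms of $q$ and $K$, and each call makes polynomially many further calls. □

*Running times.* For $q=2$, the algorithm performs $(m+1)^{O(K^2)}$ maximum flow computations. Each further level of the recursion roughly squares $K$. All our tight results use only $q\le2$.

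## 3. Minimizing congestion

Partition $\{1,\dots,k\}$ into consecutive intervals $C_1,\dots,C_q$, called *classes*. Let $D_c$ and $w_c$ be the largest and the smallest demand in $C_c$, and put $D_{q+1}:=0$.

**Theorem 3.** *For fixed $k$ and any partition into classes, there is an algorithm with performance guarantee*
$$\beta:=\max_{1\le c\le q}\frac{D_c+D_{c+1}+\dots+D_q}{w_c}\,.$$

*Proof.* Let $\gamma_c(s):=-|C_c|$. For $v\ne s$, let $\gamma_c(v)$ count the commodities of $C_c$ with sink $v$. This $q$-flow instance has volume $2k$. A feasible unsplittable flow gives a feasible solution, by counting the paths of each class on each edge. Theorem 2 therefore yields an admissible solution $x$. Decompose each $x_c$ into paths and cycles, and assign the paths to the commodities of $C_c$.

Consider an edge $e$ with $x(e)\ne0$. Its load is at most $\sum_cD_cx_c(e)$. Let $p$ be as in (1), and let $h$ be the least index with $x_h(e)>0$. If $h>p$, the load is at most
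$$D_h+\dots+D_q\le\beta w_h\le\beta u_e.$$
If $h\le p$, then one unit of class $h$ and all units of classes $c>p$ together contribute at most $\beta w_h$. Every remaining unit belongs to a class $c\le p$ and contributes at most $D_c\le\beta w_c$. So the load is at most $\beta\sum_{c\le p}w_cx_c(e)\le\beta u_e$. □

**Corollary 1.** *For fixed $k$, there is an $L(d)$-approximation algorithm if $d_1\le2d_k$ or if the demands take at most two values.*

*Proof.* Let $j$ minimize $(d_1+d_{j+1})/d_j$, and let $\rho\le L(d)$ be the minimum. If $j=k$, a single class gives $\beta=\rho$. Otherwise the classes $\{1,\dots,j\}$ and $\{j+1,\dots,k\}$ give $\beta=\max\{\rho,\,d_{j+1}/d_k\}$. It remains to show that $d_{j+1}\le\rho d_k$.

If $d_1\le2d_k$, then $1\le\rho\le d_1/d_k\le2$, and
$$d_{j+1}=\rho d_j-d_1\le(\rho-1)d_1\le2(\rho-1)d_k\le\rho d_k.$$
If there are exactly two values, the last index of the larger one shows that $\rho\le1+d_k/d_1<2$. Then $d_{j+1}\ne d_1$, so $d_{j+1}=d_k$. □

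**Lemma 2.** *Every demand vector satisfies $1\le L(d)\le\varphi_k<2$. Moreover, one can compute a partition into classes with*
$$D_c+D_{c+1}\le L(d)\,w_c\qquad\text{for all }c.\tag{2}$$

*Proof.* Clearly $\rho:=L(d)\ge1$. Let $i$ attain the maximum in the definition of $L(d)$. Then $d_j\le(d_i+d_{j+1})/\rho$ for all $j\ge i$. Substituting these inequalities into one another gives
$$d_i\le d_i\sum_{h=1}^{k-i+1}\rho^{-h}.$$
Hence $\sum_{h=1}^k\rho^{-h}\ge1$, that is, $\rho\le\varphi_k$.

To build the partition, let $i$ be the first index not yet assigned. Some $j\ge i$ satisfies $d_i+d_{j+1}\le\rho d_j$. Make $\{i,\dots,j\}$ the next class and repeat. □

**Corollary 2.** *For fixed $k$ and arbitrary demands, there is an algorithm with performance guarantee $\min\{4,\,1/(2-L(d))\}$.*

*Proof.* First group the demands by the intervals $(2^{-h-1}d_1,\,2^{-h}d_1]$, for $h\ge0$, omitting empty groups. A class $c$ from the $h$th interval satisfies $D_c+\dots+D_q<2^{1-h}d_1<4w_c$. Thus $\beta<4$.

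Next use the partition of Lemma 2, with $\rho=L(d)$. We show by downward induction that $D_c+\dots+D_q\le w_c/(2-\rho)$. The sum $D_{c+1}+\dots+D_q$ is at most $D_{c+1}/(2-\rho)$, trivially for $c=q$ and by induction otherwise. With (2) and $D_c\ge w_c$, this gives
$$D_c+\dots+D_q\le D_c+\frac{\rho w_c-D_c}{2-\rho}=\frac{\rho w_c-(\rho-1)D_c}{2-\rho}\le\frac{w_c}{2-\rho}\,.$$
Apply Theorem 3 to the better partition. □

## 4. At most four commodities

Let $k\le4$ and $\rho:=L(d)$, and take the partition of Lemma 2. If $q\le2$, Theorem 3 already gives performance guarantee $\rho$. So assume $q\ge3$. Then at most one class has two members, and all others have one. We can therefore divide the commodities into two *teams* $A$ and $B$, each with at most two members, without splitting a class.

Give each commodity $i\in C_c$ the weight $w(i):=w_c$. By (2),
$$d_i\le\rho\,w(i),\qquad\text{and}\qquad d_i+d_j\le\rho\,w(i)\ \text{ if $i<j$ lie in different classes.}\tag{3}$$
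For a team $T=\{i,j\}$ with $i<j$, put $\sigma_T:=2w(i)$ if $T$ is a class, and $\sigma_T:=w(i)$ otherwise. In both cases,
$$d_i+d_j\le\rho\,\sigma_T.\tag{4}$$
For a team with one member, put $\sigma_T:=0$. Paths for a team *fit* capacities $u'$ if the weights of the paths through each edge $e$ sum to at most $u'_e$.

**Lemma 3.** *Suppose that a team $T$ has paths that fit $u'$. In polynomial time one can find a set $F$ of edges and $s$-$t_i$-paths $P_i$, for $i\in T$, such that*

*a) all paths for $T$ that fit $u'$ put total weight at least $\sigma_T$ on each edge of $F$;*

*b) $P_i$ uses only edges with $u'_e\ge w(i)$;*

*c) if $|T|=2$, the two paths share only edges of $F$.*

*Proof.* Let $G_i$ be the subgraph of edges with $u'_e\ge w(i)$. For $T=\{i\}$, take $F=\emptyset$ and any $s$-$t_i$-path in $G_i$.

Now let $T=\{i,j\}$ with $i<j$, and let $R$ be the set of vertices reachable from $s$ in $G_i$. Choose an $s$-$t_j$-path in $G_j$. Let $v$ be its last vertex in $R$, and let $Q$ be its part from $v$ to $t_j$. Let $F$ consist of the edges whose removal from $G_i$ separates $s$ from both $t_i$ and $v$.

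Among any paths that fit $u'$, the path of $i$ lies in $G_i$ and so contains $F$. If $T$ is a class, then $G_j=G_i$ and $v=t_j$, so the path of $j$ contains $F$ too. This proves a).

In $G_i$, give capacity 2 to the edges of $F$ and capacity 1 to all others. A subset of $V\setminus\{s\}$ containing $t_i$ or $v$ is entered by at least one edge. If it contains both and is entered by only one edge, that edge is in $F$. By the max-flow min-cut theorem, $G_i$ has an $s$-$t_i$-path and an $s$-$v$-path that share only edges of $F$. The second path is trivial if $v=s$. Both paths lie in $R$, whereas $Q$ meets $R$ only in $v$. Appending $Q$ to the second path proves b) and c). □

**Theorem 4.** *For $k\le4$ and arbitrary demands, there is an $L(d)$-approximation algorithm.*

*Proof.* We maintain edge sets $F_A$ and $F_B$, initially empty. Obtain capacities $u^A$ from $u$ by subtracting $\sigma_B$ on $F_B$, and $u^B$ by subtracting $\sigma_A$ on $F_A$. In each round, apply Lemma 3 to each team $T$ with capacities $u^T$. Then add the two resulting edge sets to $F_A$ and $F_B$, respectively. When a round changes neither set, return its paths. There are at most $2m+1$ rounds.

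Fix a feasible unsplittable flow. We claim that its paths for team $T$ always put weight at least $\sigma_T$ on each edge of $F_T$. This holds initially. While it holds, the paths for each team $T$ fit $u^T$, because $w(i)\le d_i$. So Lemma 3 applies, and its part a) preserves the claim.

Consider an edge $e$ and the returned paths. If both teams use $e$ twice, then $e\in F_A\cap F_B$. The claim gives $\sigma_A+\sigma_B\le u_e$, so the load is at most $\rho u_e$ by (4).

If exactly one team, say $A$, uses $e$ twice, then $e\in F_A$ and $\sigma_A\le u_e$. A member $i$ of $B$ can use $e$ only if $w(i)\le u_e-\sigma_A$. By (3) and (4), the load is again at most $\rho u_e$.

Otherwise $e$ carries at most one commodity of each team. These commodities lie in different classes and have weights at most $u_e$, so (3) gives the same bound. □

Corollaries 1 and 2 and Theorem 4 prove parts b) and c) of Theorem 1.

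## 5. Results on the hardness of approximation

We use the theorem of Fortune, Hopcroft, and Wyllie [4] in its edge-disjoint form. Given a directed graph $H$ and four distinct vertices $a,\bar a,b,\bar b$, it is NP-complete to decide whether $H$ has an $a$-$\bar a$-path and a $b$-$\bar b$-path with no common edge.

**Theorem 5.** *Fix a demand vector $d$ with $L(d)>1$. On directed graphs, it is NP-hard to distinguish instances with a feasible unsplittable flow from instances in which every unsplittable flow has congestion at least $L(d)$.*

*Proof.* Put $\rho:=L(d)$, and let $i$ attain the maximum in its definition. Then $i<k$. Give each commodity $h<i$ a private sink, joined to $s$ by an edge of capacity $d_h$. After setting these commodities aside and renumbering, we may assume that
$$d_1+d_{j+1}\ge\rho\,d_j\qquad\text{for }j=1,\dots,k.\tag{5}$$

Take disjoint copies $H_1,\dots,H_{k-1}$ of $H$, with terminals $a_j,\bar a_j,b_j,\bar b_j$. Add the source $s$ and write $\bar a_k:=s$. For $j=1,\dots,k-1$:

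- give all edges of $H_j$ capacity $d_j$;
- add an edge $(s,a_j)$ of capacity $d_j$;
- add an edge $(\bar a_{j+1},b_j)$ of capacity $d_{j+1}$.

The sinks are $t_1:=\bar a_1$ and $t_{j+1}:=\bar b_j$.

Suppose that $H$ has the two disjoint paths. Route each commodity $j<k$ from $s$ to $a_j$ and along the first path through $H_j$ to $\bar a_j$. Each commodity $j>1$ continues from $\bar a_j$ to $b_{j-1}$ and along the second path through $H_{j-1}$ to $\bar b_{j-1}$. These routes are edge-disjoint, and the flow is feasible.

Suppose now that $H$ has no such paths, but that some unsplittable flow has congestion less than $\rho$. Edges between copies decrease the index, so no path returns to a copy that it has left. We show by induction on $j$ that $P_1$ uses $(\bar a_{j+1},b_j)$ for $j=1,\dots,k-1$.

The part of $P_1$ in $H_j$ ends at $\bar a_j$. For $j=1$ this holds by the choice of $t_1$, and otherwise by induction. The path $P_{j+1}$ ends at $\bar b_j$. All edges inside or entering $H_j$ have capacity at most $d_j$, so by (5) the two paths share none of them. Hence one path enters $H_j$ at $a_j$ and the other at $b_j$. If $P_1$ entered at $a_j$, we would obtain the two disjoint paths in $H$. So $P_1$ enters at $b_j$, as claimed.

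In particular, $P_1$ uses the edge $(s,b_{k-1})$ of capacity $d_k$. But (5) gives $d_1\ge\rho d_k$, a contradiction. □

*Proof of Theorem 1.* Part a) is Theorem 5, and only part d) remains. Its upper bounds follow from part b) and Lemma 2. For the lower bound, consider the demands
$$d_j:=\sum_{h=1}^{k+1-j}\varphi_k^{-h},\qquad j=1,\dots,k.$$
They satisfy $d_1=1$ and $d_1+d_{j+1}=\varphi_kd_j$ for every $j$, so $L(d)=\varphi_k$. They are strictly decreasing, and $d_1/d_k=\varphi_k<2$. Since $L$ is continuous, there are rational demand vectors with $d_1<2d_k$ whose value of $L$ is arbitrarily close to $\varphi_k$. Apply Theorem 5 to these vectors. □

For $k=2$, the extremal demands are those of [13]. For $k=3$, they are approximately $1$, $0.839$, and $0.544$.

We finally turn to the model with costs from [13]. Each edge has a non-negative cost per unit of load, and congestion is minimized over the unsplittable flows whose cost is within a given budget. An approximation algorithm must respect the budget exactly.

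**Theorem 6.** *On directed graphs with a budget, two commodities with demands $d_1>d_2$ have threshold $1+d_2/d_1$. The lower bound holds even if all capacities equal $d_1$.*

*Proof.* Suppose that a feasible flow within the budget exists. Route each commodity $i$ on a cheapest path among the edges of capacity at least $d_i$. This respects the budget. A shared edge has capacity at least $d_1$, so the congestion is at most $1+d_2/d_1$.

For the lower bound, add a source and the edges $(s,a)$ and $(s,b)$ to $H$, and set $t_1:=\bar a$ and $t_2:=\bar b$. All capacities are $d_1$. The edge $(s,b)$ has cost 1, all other edges have cost 0, and the budget is $d_2$.

The two disjoint paths in $H$, if they exist, give a feasible flow within the budget. Conversely, a flow within the budget must send commodity 1 through $(s,a)$. If its congestion is less than $1+d_2/d_1$, its paths are edge-disjoint. Then commodity 2 uses $(s,b)$, and we obtain the two disjoint paths in $H$. □

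This reduction is in the spirit of the hardness results for disjoint paths with different costs in [10]. Letting $d_2/d_1$ tend to 1 gives the lower bound of Erlebach and Hall [3] with just two commodities. Further commodities of demand $d_2$ can be placed on private edges of cost 0. So with a budget, no guarantee below 2 is possible for any family in Theorem 1 d), unless P=NP. Without a budget, the guarantee $\varphi_k<2$ is attained.

## 6. Further remarks

The algorithms of Sections 3 and 4 also apply to undirected graphs. Replace an edge $e=\{v,v'\}$ by a new directed edge $(e^-,e^+)$, edges from $v$ and $v'$ to $e^-$, and edges from $e^+$ to $v$ and $v'$, all of capacity $u_e$. Our lower bounds are proved only for directed graphs.

The main remaining question is whether $L(d)$ is the threshold for every demand vector. By (2), it would suffice to strengthen Theorem 2 so that the vector on each edge is feasible apart from at most one unit, which belongs to a later class than some other unit on that edge. There is a result of this kind for disjoint paths. For fixed $k$, Giannopoulou, Kawarabayashi, Kreutzer, and Kwon [5] find in polynomial time $k$ paths between given terminals using each vertex at most twice, provided that vertex-disjoint ones exist. We do not know whether their method extends to edges that are open only to the smaller commodities.
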